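# The decoding radius of bit-flipping for random Gallager MDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Moderate Density Parity Check (MDPC) codes of length $n$ drawn from Gallager's ensemble, with column weight $v$ and row weight $w$ both of order $\sqrt n$. They are decoded by parallel bit-flipping with the majority threshold. Tillich proved that one iteration corrects every pattern of $\Omega(\sqrt n\log\log n/\log n)$ errors and, under an independence assumption, that two iterations rarely fail on $\Theta(\sqrt n)$ errors. We ask up to which weight the failure probability is *exactly zero*, and what each additional iteration contributes to this radius.

We answer both questions for almost all matrices of the ensemble, with no independence assumption. The radius is $(1+o(1))\,v\ln\ln n/\ln n$ for one iteration. For two iterations it is $(1+o(1))\frac{n\ln n}{8w}$, which is of order $\sqrt n\log n$. A third iteration adds $(1+o(1))\frac n{4w}\ln\ln n$ and brings the radius to $\frac n{4w}\ln\frac{8v}{\ln^2n}+o(\sqrt n)$. All further iterations together add only $o(\sqrt n)$.

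We also show that, for any fixed number $N\ge2$ of iterations, the threshold for random errors (among weights up to $n^{2/3}$) is $\frac n{4w}\ln\frac v{\ln n}+o(\sqrt n)$. The worst case and the average case therefore agree to first order. The results are asymptotic and do not cover quasi-cyclic codes.

## 1 Introduction

Encryption based on error-correcting codes goes back to McEliece [M78] and is one of the main candidates for resisting quantum computers. In the variant of [MTSB13], the secret key is a parity-check matrix whose rows have weight of order $\sqrt n$, and decryption is done by bit-flipping. This decoder sometimes fails, and an attacker who observes enough failures can recover the key [GJS16]. Much work has since gone into estimating the failure probability, mostly through probabilistic models of the decoder (see for instance [ALPRTV25, ABPP25]).

Our starting point is a pair of results of Tillich [T18] on the following ensemble.

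**Definition 1 (Gallager MDPC ensemble).** Fix $0<\alpha<\beta$ and let $\alpha\sqrt n\le v<w\le\beta\sqrt n$, with $w$ dividing $n$. Put $m=n/w$ and $r=vm$. A *block* consists of $m$ checks with $w$ slots each, and the positions $[n]=\{1,\dots,n\}$ are placed in its $n$ slots by a uniformly random bijection. The $r\times n$ parity-check matrix $\mathbf H$ is made of $v$ independent blocks [G63].

The decoder is that of [T18]. In one iteration it counts, for each position, the violated checks containing it. It then flips simultaneously all positions whose count exceeds $v/2$.

Tillich's first result is that one iteration typically corrects all errors of weight up to $(\frac14-o(1))\,v\ln\ln n/\ln n$. His second result assumes that the counts of the first iteration are binomial and that its decisions are independent. It bounds the failure probability of two iterations on $t=\Theta(\sqrt n)$ errors by $e^{-\Omega(n\ln\ln n/\ln n)}$.

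There are, however, only $\binom nt=e^{O(\sqrt n\ln n)}$ errors of that weight. For a fixed matrix, such a bound can therefore hold only if *no error at all* causes a failure. This leads us to study the following quantity as a function of the number of iterations.

**Definition 2 (decoding radius).** The radius $\rho_N$ of $\mathbf H$ is the largest $t$ such that $N$ iterations correct every error of weight at most $t$. It is nondecreasing in $N$, and we write $\rho_\infty=\sup_N\rho_N$.

The usual tools do not reach beyond $O(\sqrt n)$. Bounds based on column intersections [T18, SBBC19] give $O(v)$, and the explicit codes of [BMNR21] attain this order. Expansion arguments [SS96] need $t$ positions to meet $\Omega(tv)$ checks, which forces $t=O(r/v)=O(\sqrt n)$. For fixed degrees, lower bounds on the radius were obtained by counting over the ensemble in [ZP75, B08].

The closest result we know is due to Lu, Wang, Zhang and Ren [LWZR26, Theorem 10]. They consider noisy linear systems with independent rows of polylogarithmic weight $k\gg\log n$. They show that sequential steepest descent succeeds from every starting point within distance $(\frac14-\epsilon)\,n\ln k/k$ of the solution. Our first-order term has the same form, for a different decoder and density. To our knowledge, neither a radius larger than $O(\sqrt n)$ nor a matching upper bound was known for bit-flipping with rows of weight $\Theta(\sqrt n)$.

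The following table summarizes our results. Its first three lines hold with probability $1-o(1)$ over $\mathbf H$.

| Quantity | Value | Error term |
|---|---|---|
| $\rho_1$ | $t_1=\dfrac{v\ln\ln n}{\ln n}$ | $o(t_1)$ |
| $\rho_2$ | $t_2=\dfrac m4\ln\dfrac{8v^2\ln\ln n}{m\ln^3n}$ | $o(\sqrt n)$ |
| $\rho_N$ for all $3\le N\le\infty$ | $t_3=\dfrac m4\ln\dfrac{8v}{\ln^2n}$ | $o(\sqrt n)$ |
| threshold for random errors of weight $\le n^{2/3}$, fixed $N\ge2$ | $t_{\rm rand}=\dfrac m4\ln\dfrac v{\ln n}$ | $o(\sqrt n)$ |

The numbers $t_2<t_3<t_{\rm rand}$ are all asymptotic to $\frac{n\ln n}{8w}$, and both gaps between them are asymptotic to $\frac m4\ln\ln n$. On these codes bit-flipping thus behaves like a bounded distance decoder. Its failure probability passes from exactly $0$ to $1-o(1)$ in a window of relative width $O(\ln\ln n/\ln n)$.

The value $t_3$ has a simple meaning. At this weight errors become so numerous that one of them violates more than half of the checks. Just above $t_3$ we find an error on which the decoder flips *all* $n$ positions, and from which it never recovers. The lower bounds are short. Most of the work goes into the upper bounds, whose technical parts are in the appendices.

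## 2 The radius of majority-logic decoding

### 2.1 Notation

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Implied constants may depend on $\alpha$, $\beta$ and other parameters declared fixed. Note that $v$, $w$ and $m$ are all $\Theta(\sqrt n)$.

We identify errors and checks with their supports. Let $\Phi(E)$ be the error left by one iteration applied to the error $E$. For a check $c$ and a position $x$, put
$$\chi_c(E)=(-1)^{|E\cap c|},\qquad y_x(E)=\sum_{c\ni x}\chi_c(E\setminus\{x\}).$$
The number of violated checks containing $x$ is $(v-y_x)/2$ if $x\notin E$, and $(v+y_x)/2$ if $x\in E$. Hence
$$y_x(E)>0\ \Rightarrow\ x\notin\Phi(E),\qquad y_x(E)<0\ \Rightarrow\ x\in\Phi(E).\tag{1}$$

For an error weight $t$ we write $\varepsilon=e^{-2t/m}$. We also set $h=m\ln^2n/16$. When $t=(1+o(1))\,m\ln n/8$, both $\ln\binom nt$ and $t\ln(n/t)$ equal $(1+o(1))h$. The values in the table are characterized by
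$$\tfrac12t_1v\varepsilon^2=h\ \text{ at }t_2,\qquad \tfrac12r\varepsilon^2=h\ \text{ at }t_3,\qquad v\varepsilon^2=\ln n\ \text{ at }t_{\rm rand}.\tag{2}$$
Adding $\delta m$ to $t$ multiplies $\varepsilon^2$ by $e^{-4\delta}$.

### 2.2 A small error that one iteration does not correct

The second property in the next lemma will be needed in Section 4.

**Lemma 1.** Fix $\delta>0$ and let $V=\{1,\dots,\lfloor n/2\rfloor\}$. W.h.p. there is a set $K\subseteq V\setminus\{1\}$, determined by the columns of $\mathbf H$ indexed by $V$, such that $|K|\le(1+\delta)t_1$ and

1. $y_1(K)<0$;
2. every $x\in V\setminus(K\cup\{1\})$ lies in at most $v/2$ checks that meet $K$.

*Proof.* Let $s=\lfloor(\frac12-\eta)\ln n/\ln\ln n\rfloor$ and $k=\lfloor v/(2s)\rfloor+1$, where the constant $\eta>0$ is so small that $k\le(1+\delta)t_1$ for large $n$. Let $I_x$ be the set of blocks in which $x$ and $1$ share a check.

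We reveal $I_2,I_3,\dots,I_{\lfloor n/2\rfloor}$ in turn. We put $x$ into $K$ if $|I_x|=s$ and $I_x$ is disjoint from the sets of the positions already in $K$. We stop when $|K|=k$.

By Hoeffding's inequality [H63], w.h.p. every check containing $1$ has at least $w/4$ members outside $V$. As long as each of these checks has at least $w/4$ unrevealed members, the events $b\in I_x$ are, given the past, independent with probabilities in $[\frac1{4m},\frac2m]$. Before we stop, at least $v/2$ blocks are unused. So each position is accepted with conditional probability at least
$$\Big(\frac v{2s}\Big)^s\Big(\frac1{4m}\Big)^s\Big(1-\frac2m\Big)^v=e^{-s\ln s+O(s)}=n^{-1/2+\eta+o(1)}.$$
There are $\lfloor n/2\rfloor-1$ trials and $k=o(\sqrt n)$, so w.h.p. we reach $|K|=k$. Then $ks$ checks containing $1$ meet $K$ exactly once and the others miss it. This gives $y_1(K)=v-2ks<0$.

For the second property, note that $|I_x|$ is binomial with bounded mean, so w.h.p. $|I_x|\le v/4$ for all $x\ne1$. Condition on the checks containing $1$, which determine $K$. Let $x\notin K\cup\{1\}$. In each block outside $I_x$, independently, the check containing $x$ meets $K$ with probability at most $k(w-1)/(n-w-1)=o(1)$. The probability that this happens in $v/4$ blocks or more is $e^{-\Omega(v)}$. A union bound over $x$ finishes the proof. ∎

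### 2.3 The value of $\rho_1$

**Theorem 1.** In the ensemble of Definition 1, for every fixed $\delta>0$, w.h.p. $|\rho_1-t_1|\le\delta t_1$.

*Proof.* The upper bound follows from Lemma 1 and (1). For the lower bound, let $\delta<1$ and $t=\lceil(1-\delta)t_1\rceil$. Fix a position $x$ and a $t$-set $E\subseteq[n]\setminus\{x\}$. In each block, the check containing $x$ meets $E$ with probability at most $t/m=(\ln n)^{-1+o(1)}$. The probability that this happens in at least $v/2$ blocks is at most
$$2^v(t/m)^{v/2}=\exp\big(-(1+o(1))\tfrac v2\ln\ln n\big).$$
The number of pairs $(x,E)$ is at most $n\binom nt=\exp\big((1-\delta+o(1))\frac v2\ln\ln n\big)$. So w.h.p. it happens for no pair. In that case $y_x(E')>0$ for every $x$ and every $E'$ of weight at most $t$. ∎

The guarantee of [T18] for one iteration thus has the right order, and the true constant is four times larger.

## 3 Analysis of two and three iterations of bit-flipping

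In place of an independence assumption we use a standard comparison. Let $\mathbb P^*$ be the model in which every slot receives an independent uniform element of $[n]$.

**Lemma 2.** Fix a partition of $[n]$ into at most $q$ classes. If an event $\mathcal A$ depends only on the class of the position in each slot, then $\mathbb P(\mathcal A)\le(n+1)^{qv}\,\mathbb P^*(\mathcal A)$.

*Proof.* Under $\mathbb P^*$, with probability at least $(n+1)^{-q}$ every class occurs in a given block exactly as many times as it has elements [CT06, Theorem 11.1.4]. Conditionally on this, the classes are arranged uniformly, as in Definition 1. ∎

The loss is $e^{O(\sqrt n\ln n)}=e^{o(h)}$, so it will not affect the constants. We can now bound what one iteration leaves in the worst case, by a union bound in the spirit of [ZP75, B08].

**Proposition 1.** Let $1\le t<n/2$, $1\le k\le n$ and $\varepsilon_0=(1-2t/n)^{w-1}$. The probability that some $E$ with $|E|\le t$ has $|\Phi(E)|\ge k$ is at most
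$$t\binom nt\binom nk(n+1)^{4v}\exp\left(-\frac{kv\,\varepsilon_0^2e^{-2\varepsilon_0}}{2(1+k/m)}\right).$$

*Proof.* Fix sets $E$ and $K$ of sizes $t$ and $k$, and put $\kappa=k/m$. To a check whose slots contain $x_1,\dots,x_w$, attach
$$Y=\sum_{i=1}^w\mathbf 1_K(x_i)\prod_{j\ne i}(-1)^{\mathbf 1_E(x_j)}.$$
The sum of $Y$ over all checks of $\mathbf H$ is $\sum_{x\in K}y_x(E)$. By (1), it is at most $0$ if $K\subseteq\Phi(E)$.

Under $\mathbb P^*$ the $r$ variables $Y$ are independent with mean $\kappa\varepsilon_0$. Moreover $|Y|\le B$, where $B=\sum_i\mathbf 1_K(x_i)$ is binomial with mean $\kappa$. For $0\le\theta\le1$, differentiating the moment generating function of $B$ twice gives
$$\mathbb E^*[B^2e^{\theta B}]\le(\kappa e^\theta+\kappa^2e^{2\theta})\,e^{\kappa(e^\theta-1)}\le\kappa(1+\kappa)\,e^{2\theta(1+\kappa)}.$$
Take $\theta=\varepsilon_0e^{-2\varepsilon_0}/(1+\kappa)$. From $e^{-z}\le1-z+\frac12z^2e^{|z|}$ we get
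$$\mathbb E^*e^{-\theta Y}\le\exp\Big(-\theta\kappa\varepsilon_0+\tfrac12\theta^2\kappa(1+\kappa)e^{2\varepsilon_0}\Big)=\exp\Big(-\frac{\kappa\,\varepsilon_0^2e^{-2\varepsilon_0}}{2(1+\kappa)}\Big).$$
Now apply Markov's inequality, using $r\kappa=kv$, and then Lemma 2 with the four classes cut out by $E$ and $K$. Sum over $E$ and $K$. The resulting bound increases with $t$, because $ze^{-z}$ increases on $[0,1]$. The factor $t$ therefore accounts for the smaller weights. ∎

**Proposition 2.** For every fixed $\delta>0$, w.h.p. $\rho_2\ge t_2-\delta m$ and $\rho_3\ge t_3-\delta m$.

*Proof.* For $t=O(m\ln n)$ we have $\varepsilon_0=(1+o(1))\varepsilon$. If $t=(1+o(1))\,m\ln n/8$ and $k=O(m)$, the bound of Proposition 1 becomes
$$\exp\Big((1+o(1))h-(1+o(1))\frac{kv\varepsilon^2}{2(1+k/m)}\Big).\tag{3}$$

For two iterations, take $t=\lceil t_2-\delta m\rceil$ and $k=\lfloor e^{-\delta}t_1\rfloor$. By (2), the subtracted term in (3) is $(e^{3\delta}+o(1))h$. So w.h.p. the first iteration always leaves fewer than $k$ errors. The second removes them by Theorem 1.

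For three iterations, take $t=\lceil t_3-\delta m\rceil$ and $k=\lceil\kappa m\rceil$, where the constant $\kappa$ satisfies $e^{4\delta}\kappa/(1+\kappa)>1$. By (2), the expression (3) again tends to $0$. So w.h.p. the first iteration always leaves fewer than $\lceil\kappa m\rceil$ errors.

Apply Proposition 1 once more, with $t=\lceil\kappa m\rceil$ and $k=\lceil C\ln n\rceil$. Now $\varepsilon_0$ is bounded away from $0$, and the bound is $\exp\big(O(\sqrt n\ln n)-C\,\Omega(\sqrt n\ln n)\big)$. This tends to $0$ for a large constant $C$. So the second iteration always leaves $O(\ln n)$ errors, and the third removes them by Theorem 1. ∎

In particular, for any $t=O(\sqrt n)$, the failure probability of two iterations is zero for almost all matrices of the ensemble.

## 4 Errors that bit-flipping does not correct

For the upper bounds we need a converse to the union bound. The next proposition says that we can lower the mean of $\chi_c(E)$ by $\lambda\varepsilon$ on a prescribed set $T$ of checks, provided the cost $\frac12\lambda^2\varepsilon^2|T|$ is below $h$. It also controls $y_x(E)$ at *every* position, and this is what lets us follow the later iterations.

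**Proposition 3.** Let $V=\emptyset$ or $V=\{1,\dots,\lfloor n/2\rfloor\}$, and put $U=[n]\setminus V$ and $n_0=|U|$. Condition on the columns of $\mathbf H$ indexed by $V$, and assume that every check satisfies
$$w_c:=|c\cap U|=\frac{n_0}m\big(1+O(n^{-1/5})\big).\tag{4}$$
Let $T$ be a set of checks determined by these columns. Put $d_x=\#\{c\in T:x\in c\}$ for $x\in V$, and $d_x=|T|/m$ for $x\in U$. Fix $\lambda>0$ and $\gamma\in(0,1)$, and let $t$ satisfy
$$v\varepsilon^2=\Omega(\ln^2n),\qquad v\varepsilon^2=O(\ln^3n),\qquad\tfrac12\lambda^2\varepsilon^2|T|\le(1-\gamma)h.$$
Then w.h.p. there is a $t$-set $E\subseteq U$ such that, uniformly in $x\in[n]$,
$$y_x(E)=\begin{cases}\varepsilon\,(v-\lambda d_x+o(v))&\text{if }x\notin E,\\ \varepsilon\,(v+\lambda d_x+o(v))&\text{if }x\in E.\end{cases}$$

The proof is in Appendix B. Condition (4) is trivial for $V=\emptyset$, and otherwise holds w.h.p. by Hoeffding's inequality. We deduce our main result.

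**Theorem 2.** In the ensemble of Definition 1, for every fixed $\delta>0$, w.h.p.
$$|\rho_2-t_2|\le\delta m\qquad\text{and}\qquad t_3-\delta m\le\rho_3\le\rho_\infty\le t_3+\delta m.$$

*Proof.* The lower bounds are Proposition 2. For the upper bounds we may assume $\delta<\ln2$. We take $\lambda=e^\delta\in(1,2)$.

**Case 1: any number of iterations.** Let $t=\lfloor t_3+\delta m\rfloor$ and $V=\emptyset$, and let $T$ consist of all checks, so that $d_x=v$. By (2), $\frac12\lambda^2\varepsilon^2|T|=(e^{-2\delta}+o(1))h$. Proposition 3 gives an error $E$ of weight $t$ with $y_x(E)<0$ for all $x\notin E$ and $y_x(E)>0$ for all $x\in E$. Every position then lies in more than $v/2$ violated checks, and $\Phi(E)=[n]\setminus E$.

If $w$ is even, $[n]\setminus E$ violates the same checks as $E$, and the decoder alternates between these two errors forever. If $w$ is odd, $[n]\setminus E$ violates exactly the checks that $E$ satisfies. Every count is then below $v/2$, and the decoder stays at $[n]\setminus E$. In both cases $\rho_\infty<t$.

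**Case 2: two iterations.** Let $t=\lfloor t_2+\delta m\rfloor$. Take $V$ and $K$ from Lemma 1, and let $T$ be the set of checks meeting $K$. Then $|T|\le e^\delta t_1v$, and (2) gives $\frac12\lambda^2\varepsilon^2|T|\le(e^{-\delta}+o(1))h$. Let $E$ be given by Proposition 3.

For $x\in K$ we have $d_x=v$, so $y_x(E)<0$. For $x\in V\setminus(K\cup\{1\})$ we have $d_x\le v/2$, and for $x\in U$ we have $d_x=o(v)$. At all these positions $y_x(E)>0$. Therefore $\Phi(E)\setminus\{1\}=K$, and $y_1(\Phi(E))=y_1(K)<0$. Position $1$ is wrong after the second iteration, so $\rho_2<t$. ∎

## 5 Comparison with random errors

**Theorem 3.** Fix $\delta>0$ and put $\nu=\min\{\frac1{20},\frac15(1-e^{-4\delta})\}$. Let $\mathbf H$ be as in Definition 1, and let $E$ be an independent uniform error of weight $t$.

1. If $t\le t_{\rm rand}-\delta m$, then w.h.p. two iterations correct $E$.
2. If $t_{\rm rand}+\delta m\le t\le n^{2/3}$, then w.h.p. $E$ is not corrected within $\lfloor\frac\nu2\ln n\rfloor$ iterations.

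The first part is the usual computation for one iteration [G63, T18], combined with Theorem 1. The second must handle the dependence between iterations and is proved in Appendix C.

*Proof of part 1.* By symmetry we may fix $E$. A uniform $w$-subset of $[n]$ can be generated by making $w$ independent draws and replacing each repeated draw by a uniform unused position. The expected number of replacements that involve an element of $E$ is $O(w^2t/n^2)$. So for $t\le n^{2/3}$,
$$\mathbb E\chi_c(E)=(1-2t/n)^w+O(t/n)=(1+o(1))\varepsilon+O(n^{-1/3}).\tag{5}$$
The same argument, with $w-1$ draws from $[n]\setminus\{x\}$, gives the same final estimate for each of the $v$ independent terms of $y_x(E)$.

In part 1 we have $v\varepsilon^2\ge e^{4\delta}\ln n$. Hoeffding's inequality gives $\mathbb P(y_x(E)\le0)\le n^{-e^{4\delta}/2+o(1)}$. Thus $\mathbb E|\Phi(E)|\le n^{1/2-\Omega(1)}$. By Markov's inequality and Theorem 1, w.h.p. $|\Phi(E)|\le\rho_1$. ∎

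Theorems 2 and 3, together with Markov's inequality, give the following.

**Corollary 1.** Fix $N\ge2$ and $\delta>0$, and let $t=t(n)\le n^{2/3}$. W.h.p. over $\mathbf H$, the failure probability of $N$ iterations on a uniform error of weight $t$ is exactly $0$ if $t\le(1-\delta)\frac{n\ln n}{8w}$, and is $1-o(1)$ if $t\ge(1+\delta)\frac{n\ln n}{8w}$.

## 6 Concluding remarks

In Gallager's MDPC ensemble, asking for no failure at all, rather than for success on most errors, costs only a vanishing fraction of the error weight. Three iterations already give the largest possible radius, up to $o(\sqrt n)$.

These results have three limits for cryptographic use. They are asymptotic, and we make no claim about concrete parameters. They hold for almost all matrices, but we have no efficient test for a given matrix, whereas the column intersections used in [T18] are easy to compute. Finally, they cannot carry over to the double circulant codes of [MTSB13], which contain codewords of weight $w$ and so have radius $O(\sqrt n)$.

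We leave two questions open. The first is whether part 2 of Theorem 3 holds for an unbounded number of iterations. The second concerns thresholds that depend on the syndrome weight. The errors that determine $\rho_\infty$ have an unusually heavy syndrome, so such a threshold might close the gap between $t_3$ and $t_{\rm rand}$.

## A A local limit estimate

Lemma 2 loses a polynomial factor in each block, which is too much for a second moment computation. The following estimate removes this loss.

Consider a set of $n'\in[n/3,n]$ elements, divided into $m$ cells $c$ of sizes $\omega_c\le w$. Let $X$ be a uniform subset of size $t'=\Theta(m\ln n)$, and put $p=t'/n'$. Let $f_c$ be functions with values in $[1-\theta,1+\theta]$, where $\theta=n^{-1/5}$. Let $B_c\sim\mathrm{Bin}(\omega_c,p)$ be independent, and let $J_c$ be independent with
$$\mathbb P(J_c=j)=\mathbb P(B_c=j)\,f_c(j)/\mathbb Ef_c(B_c).$$
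Put $S=\sum_cJ_c$.

**Lemma 3.** Uniformly in the cells and the functions,
$$\mathbb E\prod_cf_c(|X\cap c|)\le(1+o(1))\prod_c\mathbb Ef_c(B_c).\tag{6}$$
If moreover $\mathbb ES=t'+o(\sqrt{t'})$, then (6) holds with equality, and for all $c$ and $j$
$$\mathbb P(J_c=j\mid S=t')=\mathbb P(J_c=j)\Big(1+O\Big(\frac{j+\ln n}{\sqrt{t'}}\Big)\Big).\tag{7}$$

*Proof.* The numbers $|X\cap c|$ are distributed as the $B_c$ conditioned on their sum being $t'$. Hence
$$\mathbb E\prod_cf_c(|X\cap c|)=\frac{\mathbb P(S=t')}{\mathbb P(\sum_cB_c=t')}\prod_c\mathbb Ef_c(B_c),$$
and the denominator is $(1+o(1))/\sqrt{2\pi t'}$.

We write the law of $J_c$ as a mixture. With probability $1-2\theta$, $J_c$ is a copy of $B_c$. With probability $2\theta$ the cell is *exceptional*, and $J_c$ has density
$$\frac{f_c/\mathbb Ef_c(B_c)-1+2\theta}{2\theta}\in[0,3]$$
with respect to the law of $B_c$. Outside an event of probability $e^{-\Omega(\theta m)}=o(1/t')$, there are at most $4\theta m$ exceptional cells, and they have $o(n)$ elements in total.

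Given these cells and their values, $S$ is a shifted binomial variable of variance $(1+o(1))t'$. Its point probabilities are at most $(1+o(1))/\sqrt{2\pi t'}$, which proves (6).

The conditional mean of $S$ is $t'+\sum_{c\text{ exceptional}}(J_c-\omega_cp)$. It has expectation $\mathbb ES$ and variance at most $6\theta t'=o(t')$. Under the additional hypothesis it is therefore $t'+o(\sqrt{t'})$ w.h.p. The local de Moivre–Laplace theorem then gives $\mathbb P(S=t')=(1+o(1))/\sqrt{2\pi t'}$, hence equality in (6).

Finally, let $g$ be the mass function of $S-J_c$. Consecutive point probabilities of a binomial variable of variance $\Theta(t')$ differ by $O(1/t')$. By the same mixture argument, so do those of $g$. Since $\mathbb P(S=t')=\mathbb Eg(t'-J_c)$ and $\mathbb EJ_c=O(\ln n)$, we obtain
$$g(t'-j)=\mathbb P(S=t')+O\big((j+\ln n)/t'\big).$$
Dividing by $\mathbb P(S=t')$ gives (7). ∎

## B Proof of Proposition 3

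We use a weighted second moment, a technique familiar from [AP04], together with a truncation. All probabilities are conditional on the columns indexed by $V$. The blocks remain independent, and each of them places $U$ uniformly in its $n_0$ free slots.

Put $\tau=\lambda\varepsilon=n^{-1/4+o(1)}$. Let $\tau_c=\tau$ for $c\in T$ and $\tau_c=0$ otherwise. The hypotheses imply $t=(1+o(1))\,m\ln n/8$. For a $t$-set $E\subseteq U$ and a block $b$, define
$$W_b(E)=\prod_{c\text{ in block }b}\big(1-\tau_c\chi_c(E)\big),\qquad L_b(E)=\frac{W_b(E)}{\mathbb EW_b(E)},\qquad L(E)=\prod_bL_b(E).$$
The slots occupied by $E$ in block $b$ form a uniform $t$-subset $X$ of the free slots. We also regard $W_b$ and $L_b$ as functions of $X$.

### B.1 The tilted measure

Fix $E$, and let $\tilde{\mathbb P}$ be the measure with density $L(E)$. The blocks are independent under $\tilde{\mathbb P}$.

We apply Lemma 3 with $p=t/n_0$ and $f_c(j)=1-\tau_c(-1)^j$. By (4),
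$$\varepsilon_c:=\mathbb E(-1)^{B_c}=(1-2p)^{w_c}=(1+o(1))\varepsilon,\qquad \mathbb E[B_c(-1)^{B_c}]=-w_cp\,(1-2p)^{w_c-1}.$$
It follows that $\mathbb EJ_c=w_cp\,(1+O(\varepsilon^2))$, so $\mathbb ES=t+O(t\varepsilon^2)=t+o(\sqrt t)$. The lemma gives
$$\mathbb EW_b=(1+o(1))\prod_{c\text{ in block }b}(1-\tau_c\varepsilon_c).\tag{8}$$

Under $\tilde{\mathbb P}$, the numbers $|E\cap c|$ in a block are distributed as the $J_c$ given $S=t$. By (7), this conditioning changes the mean of $(-1)^{J_c}$ by $O(\ln n/\sqrt t)$, and the mean of $J_c(-1)^{J_c}$ by $O(\ln^2n/\sqrt t)$. We have $\ln n/\sqrt t=o(\varepsilon)$, because $v\varepsilon^2=\Omega(\ln^2n)$. Therefore
$$\tilde{\mathbb E}\chi_c(E)=\varepsilon-\tau_c+o(\varepsilon),\qquad\tilde{\mathbb E}\big[|E\cap c|\,\chi_c(E)\big]=\frac tm\big(-\varepsilon-\tau_c+o(\varepsilon)\big).\tag{9}$$

The measure $\tilde{\mathbb P}$ is invariant under permutations of $E$ and under permutations of $U\setminus E$. Hence
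$$\tilde{\mathbb E}y_x(E)=\begin{cases}\sum_{c\ni x}\tilde{\mathbb E}\chi_c(E)&\text{if }x\in V,\\[2pt] \frac1{n_0-t}\sum_c\tilde{\mathbb E}\big[(w_c-|E\cap c|)\chi_c(E)\big]&\text{if }x\in U\setminus E,\\[2pt] -\frac1t\sum_c\tilde{\mathbb E}\big[|E\cap c|\,\chi_c(E)\big]&\text{if }x\in E.\end{cases}$$
By (9) and (4), these means have the values announced in the proposition. Call $E$ *good* if
$$|y_x(E)-\tilde{\mathbb E}y_x(E)|\le2\sqrt{v\ln n}\ \text{ for all }x,\qquad\text{and}\qquad L(E)\le e^{(1-\gamma/2)h}.$$
Since $\sqrt{v\ln n}=o(v\varepsilon)$, it suffices to show that a good set exists w.h.p.

By Hoeffding's inequality, the first condition fails with $\tilde{\mathbb P}$-probability at most $2/n$. For the second, expand $\ln(1-\tau\chi)=-\tau\chi-\tau^2/2+O(\tau^3)$. Then (8) and (9) give
$$\tilde{\mathbb E}\ln L(E)=|T|\big(-\tau(\varepsilon-\tau)-\tfrac12\tau^2+\tau\varepsilon+o(\varepsilon^2)\big)+o(v)\le(1-\gamma+o(1))h.$$
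Also $|\ln W_b|\le2\tau m$, so the variance of $\ln L(E)$ is at most $4v\tau^2m^2=O(m^2\ln^3n)=o(h^2)$. By Chebyshev's inequality we conclude that
$$\tilde{\mathbb P}(E\text{ is good})=1-o(1).\tag{10}$$

### B.2 Correlation between two errors

Let $R_b(\ell)=\mathbb E[L_b(E)L_b(E')]$ for $t$-sets $E,E'\subseteq U$ with $|E\cap E'|=\ell$. Put $\bar\ell=t^2/n_0=\Theta(\ln^2n)$. We shall multiply $v$ such factors, so we need each of them to precision $o(1/v)$.

**Lemma 4.** Fix $\eta\in(0,1)$. Uniformly in $b$ and in $\ell\le(1-\eta)t$,
$$R_b(\ell)\le1+o(1/v)\Big(1+\frac{|\ell-\bar\ell|}{\sqrt{\bar\ell}}\Big).$$

*Proof.* We first show that the correlation is $o(1)$ even when the overlap is large. A spectral argument then turns this into a much stronger bound at small overlaps.

**Step 1.** Let $t_0=\lceil(1-\eta/2)t\rceil$. Let $C$ be a uniform $t_0$-subset of the free slots, and let $X$ be a uniform $t$-subset containing $C$. We claim that
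$$Q:=\mathbb E\big[\mathbb E[L_b(X)\mid C]^2\big]\le1+o(1).\tag{11}$$

Put $p_0=t_0/n_0$ and $p'=(t-t_0)/(n_0-t_0)$, so that $p_0+(1-p_0)p'=p$. Applying (6) to $X\setminus C$ gives, uniformly in $C$,
$$\mathbb E[W_b\mid C]\le(1+o(1))\prod_c\big(1-\tau_c\psi_c(|C\cap c|)\big),\qquad\psi_c(j)=(-1)^j(1-2p')^{w_c-j}.$$
We square this and apply (6) again, now to $C$ with $f_c=(1-\tau_c\psi_c)^2$. For $B\sim\mathrm{Bin}(w_c,p_0)$ we have
$$\mathbb E\psi_c(B)=\big((1-p_0)(1-2p')-p_0\big)^{w_c}=\varepsilon_c,\qquad\mathbb E\psi_c(B)^2=\big(1-4(1-p_0)p'(1-p')\big)^{w_c}=n^{-\Omega(1)}.$$
Thus $\mathbb Ef_c(B)\le(1-\tau_c\varepsilon_c)^2+\tau^2n^{-\Omega(1)}$. Since $m\tau^2=O(\ln^3n)$, dividing by the square of (8) proves (11).

**Step 2.** We use the decomposition of the Johnson scheme [D73, F16]. For $t\le n_0/2$, the space of real functions on the $t$-subsets of an $n_0$-set is the orthogonal sum of $t+1$ pairwise non-isomorphic irreducible representations of the symmetric group. The $j$-th one, for $0\le j\le t$, is spanned by the functions
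$$\varphi(X)=\prod_{i=1}^j\big(\mathbf 1_X(x_i)-\mathbf 1_X(x_i')\big),$$
where the $2j$ points are distinct. A Markov kernel $X\to X'$ that commutes with permutations acts on it by a scalar. This scalar is $\mathbb E[\varphi(X')\mid X]$, for any $X$ containing all the $x_i$ and none of the $x_i'$.

Let $a_j$ be the squared norm of the $j$-th component of $L_b$ under the uniform measure, so that $a_0=1$. We consider two kernels.

The first keeps a uniform $t_0$-subset $C$ of $X$ and completes it to a uniform $t$-set. If its eigenvalues are $\zeta_j$, then $Q=\sum_ja_j\zeta_j$. When some $x_i\notin C$, exchanging $x_i$ and $x_i'$ shows that $\varphi(X')$ has conditional mean $0$. So $\zeta_j$ is the probability that $C$ contains every $x_i$ and $X'$ contains no $x_i'$. In particular $\zeta_j\ge0$, and for $j\le\eta t/8$
$$\zeta_j\ge\Big(\frac{t_0-j}t\Big)^j(1-o(1))^j\ge z_0^j,\qquad z_0:=1-\tfrac34\eta.$$
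By (11), $\sum_{1\le j\le\eta t/8}a_jz_0^j=o(1)$.

The second kernel picks a uniform $X'$ with $|X\cap X'|=\ell$. If its eigenvalues are $\xi_j$, then $R_b(\ell)=\sum_ja_j\xi_j$. We have
$$\xi_1=\frac\ell t-\frac{t-\ell}{n_0-t}=\frac{n_0(\ell-\bar\ell)}{t(n_0-t)},\qquad|\xi_j|\le z^j,\quad z:=\frac\ell t+\frac t{n_0-t}.$$
The inequality is a union bound: $\varphi(X')\ne0$ requires that $X'$ contain $x_i$ or $x_i'$ for each $i$.

For large $n$ we have $z\le z_0$. Moreover $\sum_ja_j\le\max L_b^2=e^{O(\tau m)}=e^{o(t)}$. Treating $j=1$, $2\le j\le\eta t/8$ and $j>\eta t/8$ separately, we obtain
$$R_b(\ell)\le1+o(1)\big(|\xi_1|+z^2\big)+e^{-\Omega(t)}.$$
Finally $|\xi_1|+z^2=O\big(|\ell-\bar\ell|/t+t^2/n^2\big)$. The lemma follows, since $t=\sqrt{\bar\ell n_0}=\Theta(v\sqrt{\bar\ell})$ and $t^2/n^2=o(1/v)$. ∎

### B.3 The second moment

Let $Z=\binom{n_0}t^{-1}\sum_EL(E)\,\mathbf 1\{E\text{ is good}\}$. By (10), $\mathbb EZ=1-o(1)$.

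To bound $\mathbb EZ^2$, let $\ell$ be the overlap of two independent uniform $t$-subsets of $U$, and take $\eta=\gamma/4$. For pairs with $\ell>(1-\eta)t$, we bound one factor $L$ by the truncation and use $\mathbb EL=1$ for the other. These pairs contribute at most
$$e^{(1-\gamma/2)h}\,2^t(t/n_0)^{(1-\eta)t}=e^{-(\gamma/4+o(1))h}=o(1).$$

For the remaining pairs we drop the indicators and use Lemma 4 in each of the $v$ blocks. With $G=|\ell-\bar\ell|/\sqrt{\bar\ell}$, their contribution is at most $\mathbb E\,e^{o(1)(1+G)}$.

The moment generating function of the hypergeometric variable $\ell$ is at most that of the corresponding binomial variable [H63, Theorem 4]. So $\mathbb Ee^{s(\ell-\bar\ell)}\le e^{\bar\ell s^2}$ for $|s|\le1$, and $\mathbb Ee^G\le2e$. By Jensen's inequality, $\mathbb E\,e^{o(1)(1+G)}=1+o(1)$.

Thus $\mathbb EZ^2\le1+o(1)$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2=1-o(1)$. ∎

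## C Proof of part 2 of Theorem 3

By symmetry we fix $E$. Put $E_0=E$, $E_{i+1}=\Phi(E_i)$ and $N=\lfloor\frac\nu2\ln n\rfloor$. Let
$$A_i=[n]\setminus(E_0\cup\dots\cup E_{i-1})$$
be the set of positions that have never been wrong before iteration $i$. We show that the first iteration creates many new errors, and that each later iteration $i\le N$ corrupts at least a third of $A_i$.

### C.1 The first iteration

**Lemma 5.** W.h.p. $|A_1\cap E_1|\ge n^{1/2+2\nu}$ and $|A_2|\ge n^{1-\nu/3}$.

*Proof.* Condition on the columns indexed by $E$. For $x\notin E$, the term of $y_x(E)$ coming from block $b$ has conditional mean
$$\mu_b=\frac1{n-t}\sum_{c\text{ in block }b}(w-|E\cap c|)\chi_c(E)=\frac1m\sum_{c\text{ in block }b}\chi_c(E)+O(t/n).$$
The $\mu_b$ are independent and bounded by $1$. Their mean is estimated as in (5), and here $v\varepsilon^2\le e^{-4\delta}\ln n$. By Chebyshev's inequality, w.h.p.
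$$-o(\sqrt{v\ln n})\le\sum_b\mu_b\le(e^{-2\delta}+o(1))\sqrt{v\ln n}.$$
The argument for (5), applied to the union of two checks of a block, gives $\mathbb E\mu_b^2=o(1)$. So w.h.p. $y_x(E)$ has conditional variance $(1-o(1))v$.

We now use Kolmogorov's lower exponential bound [S74, Theorem 5.2.2]. It says that a sum of independent, centred, uniformly bounded variables with total variance $\sigma^2$ exceeds $a\sigma$ with probability at least $e^{-(1+o(1))a^2/2}$, when $a\to\infty$ and $a=o(\sigma)$. Conditionally, it gives
$$\mathbb P(y_x(E)<0)\ge n^{-e^{-4\delta}/2-o(1)},\qquad\mathbb P(y_x(E)>0)\ge n^{-o(1)}.$$

In each block, the terms belonging to different positions outside $E$ are draws without replacement from an urn of signs. They are thus negatively associated, and this persists when independent blocks are put together [JP83]. The number of $x\notin E$ with $y_x(E)<0$ therefore has variance at most its mean, and likewise for $y_x(E)>0$. The lemma follows from Chebyshev's inequality and (1), since $1-e^{-4\delta}/2>\frac12+2\nu$. ∎

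### C.2 Most pairs of checks can be switched

For $P\subseteq A\subseteq[n]$, put $p=\min(|P|,|A\setminus P|)$. Call $(A,P)$ *admissible* if $|A|\ge n^{1-\nu}$, $p\ge n^{1/2+2\nu}$, and either $A=[n]\setminus E$ or $p\ge|A|/3$.

Number the slots of each check from $1$ to $w$. A pair of checks is *active* for $(A,P)$ if, for some $a$, the $a$-th slot of one check holds an element of $P$ and the $a$-th slot of the other holds an element of $A\setminus P$.

**Lemma 6.** Let $M=\lceil mn^{2\nu}\rceil$. W.h.p. no admissible $(A,P)$ has $M$ disjoint inactive pairs of checks.

*Proof.* Fix $(A,P)$. Under $\mathbb P^*$ a given pair is inactive with probability at most
$$(1-p|A|/n^2)^w\le\exp(-pn^{-\nu}/m),$$
and disjoint pairs are independent. Here $pn^{-\nu}/m=\Omega(n^\nu)$, and there are at most $n^{2M}$ ways to choose $M$ pairs. So $M$ disjoint inactive pairs exist with $\mathbb P^*$-probability at most $\exp(-pn^\nu/2)$.

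The factor lost in Lemma 2 is $e^{O(p\ln n)}$. So is the number of admissible $(A,P)$ with a given $p$, since either $A$ is fixed or $|A|\le3p$. Summing over $p$ proves the lemma. ∎

### C.3 The later iterations

Let $\mathcal M_i$ be the event that the conclusion of Lemma 5 holds and that, for each $2\le j\le i$, the set $E_j$ contains between a third and two thirds of $A_j$. On $\mathcal M_i$ with $i\le N$, we have $|A_{i+1}|\ge3^{-N}n^{1-\nu/3}\ge n^{1-\nu}$, and $(A_i,A_i\cap E_i)$ is admissible.

Fix $i$ with $1\le i<N$. The *history* of a check $c$ is $(\chi_c(E_0),\dots,\chi_c(E_{i-1}))$. In each block, pair up the checks with equal history in the order of their indices. At most $2^i$ checks per block are left over. To *switch* a pair that is active for $(A_i,A_i\cap E_i)$ is to exchange the contents of its two $a$-th slots, for the smallest $a$ that makes it active.

Switches do not change $E_0,\dots,E_i$. Indeed, suppose that $E_j$ is unchanged for some $j<i$. The exchanged positions lie in $A_i$, hence outside $E_j$, so every $\chi_c(E_j)$ is unchanged. Each exchanged position moves to a check with the same value of $\chi_c(E_j)$. So all counts are unchanged, and therefore so is $E_{j+1}$.

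It follows that the pairing, the active pairs and their indices $a$ are unchanged too. The switches thus divide our uniform probability space into classes, and within a class the states of the active pairs are independent fair bits. A switch reverses the sign of $\chi_c(E_i)$ for both checks of its pair, and for no other check.

Condition on a class in which $\mathcal M_i$ holds and fewer than $M$ pairs are inactive. For $x\in A_{i+1}$, let $D_x$ be the number of blocks in which $x$ lies in an unpaired check, in an inactive pair, or in a slot used by a switch. In every other block, the term of $y_x(E_i)$ is a fair sign determined by the pair containing $x$. Let $D_{x,x'}$ be the number of blocks in which $x$ and $x'$ lie in the same pair. These numbers are constant on the class, and
$$\sum_xD_x\le w(2^iv+2M)+r=O(n^{1+2\nu}),\qquad\sum_{x'}D_{x,x'}\le2vw=O(n).$$

Since $\nu\le1/20$, all but a fraction $O(n^{-1/20})$ of the couples $(x,x')\in A_{i+1}^2$ have $D_x$, $D_{x'}$ and $D_{x,x'}$ at most $n^{1/5}$. For such a couple, $y_x(E_i)$ and $y_{x'}(E_i)$ are within $O(n^{1/5})$ of two independent sums of $(1-o(1))v$ independent fair signs. Such a sum lies within $O(n^{1/5})$ of $0$ with probability $O(n^{-1/20})$.

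By (1), the ratio $|A_{i+1}\cap E_{i+1}|/|A_{i+1}|$ therefore has mean $\frac12+O(n^{-1/20})$ and second moment $\frac14+O(n^{-1/20})$. By Chebyshev's inequality, $\mathcal M_{i+1}$ holds with conditional probability $1-O(n^{-1/20})$.

Adding the failure probabilities of Lemmas 5 and 6, we get
$$\mathbb P(\mathcal M_N)\ge1-o(1)-O(Nn^{-1/20})=1-o(1).$$
On $\mathcal M_N$, none of $E_1,\dots,E_N$ is empty. ∎
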